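\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,url}
\def\ra{\rangle}
\def\la{\langle}
\def\ve{\varepsilon}
\def\ph{\varphi}
\def\B{\mathbb B}
\def\R{\mathbb R}
\def\N{\mathbb N}
\def\cH{\mathcal H}
\def\Lip{\mathop{\rm Lip}\nolimits}
\def\h{\hfill\square}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
\textbf{DIFFERENTIABILITY OF FINITELY AND INFINITELY ITERATED\\ INFIMAL CONVOLUTIONS IN BANACH SPACES}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small \textbf{Abstract.} On a Hilbert space, an infimal convolution followed by a supremal convolution makes every Lipschitz function differentiable. We show that no finite number of such convolutions does this on an infinite-dimensional $L_p$ with $p\ne2$, or on any Banach space that fails type $2-\ve$ or cotype $2+\ve$ for some $\ve\in(0,1)$. The kernels are arbitrary functions of superlinear growth, except that the last one is convex and continuous. If the last kernel is also required to be Fr\'echet differentiable at a minimum point, then a single Lipschitz function of class $C^\infty$ is a counterexample for all these compositions at once. In contrast, an explicit infinite composition gives every Lipschitz function a uniformly continuous derivative on each uniformly convex and uniformly smooth space.}

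\medskip
\noindent {\bf Key words.} infimal convolution, Lasry--Lions regularization, strict differentiability, type and cotype, superreflexive space.\\[2ex]
{\bf Mathematics Subject Classification:} 49J52, 49J50, 46B07, 46B20

\section{Introduction}

Let $X$ be a real Banach space with dual $X^*$. We write $\B(x;r)$ for the closed ball with center $x$ and radius $r$. A \emph{kernel} is any function $\ph:X\to(-\infty,\infty]$ that is finite somewhere. It is \emph{superlinear} if $\ph-\mu\|\cdot\|$ is bounded below for every $\mu>0$. The \emph{infimal} and \emph{supremal convolutions} of $f:X\to\R$ with $\ph$ are
\begin{equation}\label{conv}
T^-_\ph f(x):=\inf_{z\in X}\{f(x-z)+\ph(z)\},\qquad T^+_\ph f(x):=\sup_{z\in X}\{f(x+z)-\ph(z)\}.
\end{equation}
An \emph{iterated convolution} is an operator
\begin{equation}\label{word}
W=T^{\sigma_m}_{\ph_m}\cdots T^{\sigma_1}_{\ph_1},\qquad m\ge1,\quad \sigma_i\in\{+,-\},
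\end{equation}
and $\ph_m$ is its \emph{last kernel}. Such operators preserve order and Lipschitz constants and commute with translations. This makes them a natural substitute for mollification in infinite dimensions. Two cases are classical.

The case $m=1$ includes Moreau envelopes and distance functions. Nam and Cuong \cite{NC} study its subdifferentials for general kernels. In finite dimensions they obtain strict differentiability at a point when the kernel is strictly differentiable, the minimizer in \eqref{conv} is unique, and a compactness condition holds. For nonconvex $f$ the minimizer need not be unique, and corners appear.

The case $m=2$ includes the \emph{Lasry--Lions regularization} \cite{LL}. If $X$ is a Hilbert space and $0<s<t$, then
\begin{equation}\label{LL}
T^+_{\|\cdot\|^2/2s}\,T^-_{\|\cdot\|^2/2t}\,f
\end{equation}
has a Lipschitz derivative for every Lipschitz function $f$; see \cite{AA,Be} for variants. Outside Hilbert spaces, other regularization procedures have been developed in \cite{St,Ce,Jo}. For superreflexive spaces, Cepedello Boiso \cite{Ce} uses convex envelopes and kernels that are not translation invariant, and Johanis \cite{Jo} combines convolutions with an insertion theorem. One may ask whether such extra tools are needed, or whether better kernels and more factors in \eqref{word} would be enough.

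We prove that in $L_p$, $1<p<\infty$, $p\neq2$, convolutions alone are enough, but infinitely many are needed. Call $X$ \emph{near-Hilbert} if it has type $2-\ve$ and cotype $2+\ve$ for all $\ve\in(0,1)$. Suppose that $X$ is not near-Hilbert, the kernels are superlinear, and the last kernel is convex and continuous. Our main result, Theorem \ref{main}, gives a bounded Lipschitz function $f$ such that $Wf$ is not everywhere G\^ateaux differentiable. It also gives one Lipschitz function of class $C^\infty$ that defeats every such $W$ whose last kernel is Fr\'echet differentiable at a minimum point. Thus it does not help to adapt these kernels, or their number, to $f$. On the positive side, Theorem \ref{infinite} shows that repeating the alternation in \eqref{LL} infinitely often, with rapidly decreasing parameters, regularizes all Lipschitz functions on every uniformly convex and uniformly smooth space. The existence of smooth approximations in those spaces is known \cite{Jo}; the point here is that convolutions produce them. We do not settle the finite case for near-Hilbert spaces that are not isomorphic to Hilbert spaces, or for nonconvex last kernels.

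The proof of the main result has three parts. Differentiability is first replaced by an identity between operators that survives passage to the limit. This is in the spirit of the link between regularity and time reversal for Hamilton--Jacobi equations \cite{BCJS}. Next, a stabilization theorem of Odell, Rosenthal and Schlumprecht \cite{ORS} reduces arbitrary kernels to powers of an $\ell_q$-norm. Finally, the factors of $W$ are switched off one at a time, each at the cost of one dimension, by means of a steep ridge. The blow-up of a single ridge appears in the proof of Lions and Souganidis \cite[Theorem 1.4]{LS} that certain sharp second-order bounds propagate only for quadratic Hamiltonians. Lemma \ref{ridge} turns that idea into a step that can be repeated.

Section 2 recalls the facts we need from Banach space theory, and Section 3 collects general properties of iterated convolutions. The limiting identity is introduced in Section 4 and disproved for power kernels in Section 5. The main result is proved in Section 6. Section 7 treats infinite compositions.

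\section{Preliminaries}

This section fixes notation and states the results that we use without proof.

The Lipschitz constant of $f$ is denoted by $\Lip f$, and $f$ is \emph{$\ell$-Lipschitz} if $\Lip f\le\ell$. The \emph{conjugate} of a kernel is $\ph^*(x^*):=\sup_z\{\la x^*,z\ra-\ph(z)\}$, and $\partial$ is the subdifferential of convex analysis. On $\R^k$ we write $|\cdot|$ for the Euclidean norm, $|\cdot|_p$ for the $\ell_p$-norm and $e_1,\dots,e_k$ for the standard basis. Signs $\pm$ are identified with $\pm1$. A function $f$ is \emph{Fr\'echet strictly differentiable} at $x$ with derivative $x^*$ if, for every $\ve>0$, the function $f-x^*$ is $\ve$-Lipschitz on some neighborhood of $x$.

The space $\ell_p$ is \emph{finitely representable} in a Banach space $E$ if for all $n\in\N$ and $\ve>0$ there is a linear map $B:\R^n\to E$ with $(1-\ve)|\zeta|_p\le\|B\zeta\|\le|\zeta|_p$ for all $\zeta$. The following consequence of the theory of type and cotype is standard.

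\begin{Proposition}\label{MP}
If $X$ is not near-Hilbert, then $\ell_p$ is finitely representable in $X^*$ for some $p\in(1,\infty)$ with $p\ne2$.
\end{Proposition}
{\bf Proof.} The space $X$ is infinite dimensional. Suppose that no such $p$ exists. Since $\ell_{3/2}$ is finitely representable in $\ell_1$ and in $\ell_\infty$, neither of these is finitely representable in $X^*$. By the Maurey--Pisier theorem \cite{MP}, $\ell_p$ is finitely representable in $X^*$ when $p$ is the supremum of the types of $X^*$, and also when $p$ is the infimum of its cotypes. Hence $X^*$ is near-Hilbert. The dual of a space of type $r>1$ and cotype $q<\infty$ has cotype $r/(r-1)$ and, by Pisier's theorem \cite{P2}, type $q/(q-1)$. So $X^{**}$ and its subspace $X$ are near-Hilbert, a contradiction. $\h$

\medskip
The next theorem is the case of $\ell_p$ in the stabilization principle for block bases of \cite{ORS}; see also \cite{MR}.

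\begin{Theorem}\label{ORS}
Let $1\le p<\infty$, $n\in\N$ and $L,\ve>0$. There is $N\in\N$ with the following property. For every $L$-Lipschitz real function $G$ on the unit sphere of $\ell_p^N$, there is a linear isometric embedding $U:\ell_p^n\to\ell_p^N$ such that the oscillation of $G\circ U$ on the unit sphere of $\ell_p^n$ is at most $\ve$.
\end{Theorem}

Applying the theorem repeatedly, and increasing $N$, we can treat any prescribed finite number of functions with the same $U$.

We also use two facts about superreflexivity; see \cite{P1} and \cite[Chapters IV and V]{DGZ}. Every superreflexive space has an equivalent uniformly convex and uniformly smooth norm whose two moduli are of power type. A space is superreflexive if it carries a nonzero function with bounded support and uniformly continuous derivative.

\section{General Properties of Iterated Convolutions}

Here we show that iterated convolutions are local, pass to finite-dimensional quotients, and depend continuously on the conjugates of their kernels.

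The involution $Jf(x):=-f(-x)$ satisfies $JT^+_\ph=T^-_\ph J$, so a statement about one sign carries over to the other. Using the same $z$ in two consecutive convolutions gives, whenever the functions involved are finite,
\begin{equation}\label{galois}
T^+_\ph T^-_\ph f\le f\le T^-_\ph T^+_\ph f,\qquad\mbox{and hence}\qquad T^\sigma_\ph T^{-\sigma}_\ph T^\sigma_\ph f=T^\sigma_\ph f.
\end{equation}

\begin{Proposition}\label{local}
Let $0<\ell<\mu$, and let $\ph_i-\mu\|\cdot\|$ be bounded below for each kernel $\ph_i$ of $W$. There is $R>0$ such that, for all $\ell$-Lipschitz $f$ and $g$, the function $Wf-f$ is bounded, $\Lip Wf\le\Lip f$, and
$$f\le g\ \mbox{ on }\B(x;R)\quad\Longrightarrow\quad Wf(x)\le Wg(x).$$
\end{Proposition}
{\bf Proof.} It suffices to consider one kernel $\ph$. Fix $z_0$ with $\ph(z_0)<\infty$. There is $R\geq\|z_0\|$ such that $\ph(z)>\ph(z_0)+\ell\|z-z_0\|$ whenever $\|z\|>R$. These $z$ can be omitted in \eqref{conv}, which gives the first and third assertions. The second holds because $T^\pm_\ph f$ is a finite-valued infimum or supremum of functions with Lipschitz constant $\Lip f$. $\h$

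\begin{Proposition}\label{transfer}
Let $A:\R^k\to X^*$ be linear and injective, let $\delta>0$, and let $\ph^*(x^*)<\infty$. Define the surjection $\pi:X\to\R^k$ by $\la\zeta,\pi x\ra=\la A\zeta,x\ra$, and for $F:\R^k\to\R$ put
\begin{equation}\label{lift}
\Lambda F(x):=\la x^*,x\ra+\delta F(\pi x/\delta).
\end{equation}
There is a kernel $\phi$ on $\R^k$, which is convex if $\ph$ is, such that
$$T^\sigma_\ph\Lambda F=\Lambda T^\sigma_\phi F+\sigma\ph^*(x^*)\quad\mbox{and}\quad \phi^*(\zeta)=\frac{\ph^*(x^*+A\zeta)-\ph^*(x^*)}{\delta}.$$
\end{Proposition}
{\bf Proof.} Set $\phi(w):=\delta^{-1}\inf\{\ph(z)-\la x^*,z\ra+\ph^*(x^*)\mid \pi z=\delta w\}\ge0$. Both formulas follow by optimizing first over each fiber of $\pi$. $\h$

\medskip
Let $\cH_k$ be the set of differentiable convex functions $H:\R^k\to\R$. For $H\in\cH_k$ the kernel $H^*$ is superlinear, and we write
$$S^\pm_H:=T^\pm_{H^*}.$$
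These operators are always considered on Lipschitz functions. We note the following facts.
\begin{itemize}
\item If $\phi$ is a convex kernel with $\phi^*=H$, then $T^\pm_\phi=S^\pm_H$, since $H^*$ is the lower semicontinuous hull of $\phi$.
\item The operator $S^\pm_0$ is the identity, and $S^\sigma_HS^\sigma_K=S^\sigma_{H+K}$.
\item If $H(\alpha,\zeta)=Q(\alpha)+K(\zeta)$, then $S^\sigma_H$ is the composition, in either order, of $S^\sigma_Q$ in the first variable and $S^\sigma_K$ in the second.
\end{itemize}

The kernels in the next proposition need not be convex. Differentiability of $H$ makes up for this.

\begin{Proposition}\label{approx}
Let $\phi_n$ be kernels on $\R^k$ with $\phi_n^*\to H\in\cH_k$ pointwise, and let $L>0$.\\[1ex]
{\rm\bf(i)} If $|\zeta_n|\le L$ and $\phi_n(z_n)+\phi_n^*(\zeta_n)-\la\zeta_n,z_n\ra\to0$, then
$$z_n-\nabla H(\zeta_n)\to0\quad\mbox{and}\quad\phi_n(z_n)-H^*(\nabla H(\zeta_n))\to0.$$
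{\rm\bf(ii)} We have $T^\pm_{\phi_n}F(x)-S^\pm_HF(x)\to0$, uniformly over $x\in\R^k$ and $L$-Lipschitz $F$.
\end{Proposition}
{\bf Proof.} By convexity, $\phi_n^*\to H$ uniformly on bounded sets.

{\bf(i)} For all $\xi\in\R^k$,
$$\phi_n^*(\xi)\ge\la\xi,z_n\ra-\phi_n(z_n)=\phi_n^*(\zeta_n)+\la\xi-\zeta_n,z_n\ra+o(1),$$
where the error does not depend on $\xi$. Hence $\{z_n\}$ is bounded, and each cluster point $(\zeta,z)$ of $\{(\zeta_n,z_n)\}$ satisfies $z\in\partial H(\zeta)=\{\nabla H(\zeta)\}$. Since $\nabla H$ is continuous, the first limit follows. The second then follows from $H^*(\nabla H(\zeta))=\la\zeta,\nabla H(\zeta)\ra-H(\zeta)$.

{\bf(ii)} We treat the sign $-$. Let $\ve_n:=\sup_{|\zeta|\le L}|\phi_n^*(\zeta)-H(\zeta)|$. Then
$$\phi_n(z)+\ve_n\ge\sup_{|\zeta|\le L}\{\la\zeta,z\ra-H(\zeta)\}=\inf_w\{H^*(w)+L|z-w|\},$$
so $T^-_{\phi_n}F\ge S^-_HF-\ve_n$. For the opposite estimate take any points $x_n$ and any $L$-Lipschitz functions $F_n$. Let $w_n$ attain the infimum defining $S^-_HF_n(x_n)$. Then $w_n$ minimizes $H^*+L|\cdot-w_n|$, so there is $\zeta_n\in\partial H^*(w_n)$ with $|\zeta_n|\le L$. Thus $w_n=\nabla H(\zeta_n)$. By the definition of $\phi_n^*$ there are points $z_n$ as in {\bf(i)}, and
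$$T^-_{\phi_n}F_n(x_n)\le F_n(x_n-z_n)+\phi_n(z_n)=S^-_HF_n(x_n)+o(1).$$
Since $x_n$ and $F_n$ were arbitrary, the convergence is uniform. $\h$

\section{Reversibility of Iterated Convolutions}

Differentiability is lost under uniform limits. We therefore replace it by the requirement that the last convolution can be prolonged and the prolongation undone.

\begin{Definition}{\rm A \emph{scheme} on $\R^k$ is a sequence $H_1,\dots,H_m\in\cH_k$ together with signs $\sigma_1,\dots,\sigma_m$. For $\tau>0$ put
$$V:=S^{\sigma_m}_{H_m}\cdots S^{\sigma_1}_{H_1},\qquad V':=S^{-\sigma_m}_{\tau H_m}S^{\sigma_m}_{\tau H_m}V.$$
The scheme is \emph{$\tau$-reversible} if $V'F=VF$ for every Lipschitz function $F$.}
\end{Definition}

By \eqref{galois}, this means exactly that the range of $V$ is contained in the range of $S^{-\sigma_m}_{\tau H_m}$. The signs of a scheme stay fixed unless we say otherwise.

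\begin{Proposition}\label{inv}
Each of the following operations preserves $\tau$-reversibility:\\[1ex]
{\rm\bf(i)} reversing all signs;\\
{\rm\bf(ii)} adding to each $H_i$ an affine function, which may depend on $i$;\\
{\rm\bf(iii)} replacing each $H_i$ by $\delta^{-1}H_i(\zeta_0+A\,\cdot)$, where $\delta>0$, $\zeta_0\in\R^k$, and $A:\R^d\to\R^k$ is linear and injective;\\
{\rm\bf(iv)} passing to pointwise limits that belong to $\cH_k$.
\end{Proposition}
{\bf Proof.} For {\bf(i)} conjugate by $J$. Adding $\la\cdot,z_0\ra+c$ to $H$ composes $S^\sigma_H$ with the map $F\mapsto F(\cdot+\sigma z_0)+\sigma c$. These maps commute with all convolutions, and the two extra ones in $V'$ cancel, which gives {\bf(ii)}. Assertion {\bf(iii)} follows from {\bf(ii)} and Proposition \ref{transfer} with $X=\R^k$. Assertion {\bf(iv)} follows from Proposition \ref{approx}{\bf(ii)}, because convolutions increase neither Lipschitz constants nor uniform distances. $\h$

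\begin{Theorem}\label{diffrev}
For $i=1,\dots,m$, let $\phi_{i,n}$ be kernels on $\R^k$ with $\phi_{i,n}^*\to H_i\in\cH_k$ pointwise, and suppose that the kernels $\phi_{m,n}$ are convex. Let $F$ be a Lipschitz function such that
$$u_n:=T^{\sigma_m}_{\phi_{m,n}}\cdots T^{\sigma_1}_{\phi_{1,n}}F$$
is G\^ateaux differentiable on $\R^k$ for all large $n$. Then $V'F=VF$ for the scheme $H_1,\dots,H_{m-1},H_m/2$ and $\tau=1$.
\end{Theorem}
{\bf Proof.} We may assume that $\sigma_m=+$ and that $\phi_n:=\phi_{m,n}$ is lower semicontinuous. Put $K:=H_m/2$. Write $u_n=T^+_{\phi_n}g_n$ and $VF=S^+_Kg$, where $g_n$ and $g$ are the results of the first $m-1$ convolutions. By Proposition \ref{approx}, $g_n\to g$ and $u_n\to S^+_KVF$ uniformly, so $S^-_Ku_n\to V'F$. In view of \eqref{galois}, we only have to prove that $V'F(y)\le VF(y)$ for each $y$.

Let $n$ be large. Choose a minimizer $w_n$ of $u_n(y-\cdot)+K^*$, and set $x_n:=y-w_n$ and $\zeta_n:=\nabla u_n(x_n)$. Then $|\zeta_n|\le\Lip F$. Choose also a maximizer $z_n$ of $g_n(x_n+\cdot)-\phi_n$. It exists because $\phi_n-(\Lip F+1)|\cdot|$ is bounded below. For all $v\in\R^k$ we have
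\begin{align*}
K^*(w_n+v)-K^*(w_n)&\ge u_n(x_n)-u_n(x_n-v),\\
\phi_n(z_n+v)-\phi_n(z_n)&\ge u_n(x_n)-u_n(x_n-v).
\end{align*}
The first inequality expresses the minimality of $w_n$. The second follows from $u_n(x_n-v)\ge g_n(x_n+z_n)-\phi_n(z_n+v)$. Since $K^*$ and $\phi_n$ are convex, we obtain $\zeta_n\in\partial K^*(w_n)\cap\partial\phi_n(z_n)$. Hence $\nabla H_m(\zeta_n)=2w_n$, and Proposition \ref{approx}{\bf(i)} gives
$$z_n=2w_n+o(1),\qquad\phi_n(z_n)=H_m^*(2w_n)+o(1)=2K^*(w_n)+o(1).$$
Therefore
\begin{align*}
S^-_Ku_n(y)&=g_n(x_n+z_n)-\phi_n(z_n)+K^*(w_n)\\
&=g(y+w_n)-K^*(w_n)+o(1)\le VF(y)+o(1).
\end{align*}
Letting $n\to\infty$ gives $V'F(y)\le VF(y)$. $\h$

\section{Iterated Convolutions with Power Kernels}

In this section we prove that schemes formed from multiples of $|\cdot|_p^p$, $p\ne2$, are not reversible in high dimensions. We first reduce to the situation where
\begin{equation}\label{decr}
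\mbox{the signs alternate and}\quad t_1>t_2>\dots>t_{m-1}>(1+\tau)t_m>0.
\end{equation}
The cancellation rules used for this are familiar from pathwise Hamilton--Jacobi equations; see \cite{GGLS}.

\begin{Lemma}\label{reduce}
Let $P\in\cH_k$. Suppose that a scheme $t_1P,\dots,t_mP$ with $t_i\ge0$ and $t_m>0$ is $\tau$-reversible. Then there is a scheme of the same form and of no greater length which, for some new $\tau>0$, is $\tau$-reversible and satisfies \eqref{decr}.
\end{Lemma}
{\bf Proof.} Write $S^\sigma_t$ for $S^\sigma_{tP}$. Delete the factors with $t_i=0$ and merge neighboring factors of equal sign. By \eqref{galois},
$$S^\sigma_cS^{-\sigma}_bS^\sigma_a=S^\sigma_{a-b+c}\ \mbox{ if }b\le\min\{a,c\},\qquad S^\sigma_bS^{-\sigma}_a\big(S^{-\sigma}_{b-a}S^\sigma_b\big)=S^\sigma_b\ \mbox{ if }a\le b.$$
Thus three neighboring factors can be merged when the middle coefficient is the smallest, and the first factor can be deleted when $t_1\le t_2$. None of these moves changes the range of $V$ or the last sign. When no move is left, the signs alternate and the coefficients strictly decrease. Finally, the range of $S^{-\sigma_m}_s$ grows as $s$ decreases, so the new scheme is $\tau$-reversible for all small $\tau$. $\h$

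\medskip
The next lemma is the main step. It uses one variable to shift the arguments of the first $j$ functions of a scheme relative to the others. Put $Q(\alpha):=\alpha^2/2$ for $\alpha\in\R$.

\begin{Lemma}\label{ridge}
Assume \eqref{decr}. Let $1\le j<m$ and $K_1,\dots,K_m\in\cH_k$. Suppose that the scheme
$$H_i(\alpha,\zeta):=\begin{cases}K_i(\zeta),&i<j,\\ t_iQ(\alpha)+K_i(\zeta),&i\ge j,\end{cases}$$
on $\R\times\R^k$ is $\tau$-reversible. Then, for every $b\in\R^k$, so is the scheme on $\R^k$ given by
$$\widetilde K_i(\zeta):=\begin{cases}\frac12K_i(2\zeta-b),&i\le j,\\ K_i(\zeta),&i>j.\end{cases}$$
\end{Lemma}
{\bf Proof.} By Proposition \ref{inv} we may replace $K_i$ by $K_i(b+\cdot)-K_i(b)$ and reverse the signs. So assume that $b=0$, $K_i(0)=0$ and $\sigma_j=-$. The operators $S^\pm_{K_i}$ then fix constant functions. For $i\le j$ we have $\widetilde K_i^*=K_i^*/2$, and hence
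\begin{equation}\label{half}
S^\pm_{K_i}(2v)=2S^\pm_{\widetilde K_i}v.
\end{equation}
Let $V,V'$ and $\widetilde V,\widetilde V'$ be the operators of the two schemes. By Proposition \ref{local} it is enough to prove that $\widetilde V'v=\widetilde Vv$ for a bounded Lipschitz function $v$, say $|v|\le C$ with $C>0$. Let $v_i$ be the result of applying the first $i$ factors of $\widetilde V$ to $v$, so that $|v_i|\le C$. For $M>0$ with $t_jM^2>10C$, consider the ridge
$$F(s,y):=\min\{Ms+2v(y),\,-Ms\},\qquad(s,y)\in\R\times\R^k,$$
and let $F_i$ be the result of applying the first $i$ factors of $V$ to $F$.

\emph{The first $j-1$ factors.} These act in the variable $y$ only. We have $F=Ms+2v$ for $s\le-C/M$ and $F=-Ms$ for $s\ge C/M$. By \eqref{half}, the function $F_{j-1}$ therefore agrees with
$$G(s,y):=\min\{Ms+2v_{j-1}(y),\,-Ms\}$$
outside the strip $|s|<C/M$. In the strip both functions are at least $-3C$.

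\emph{The $j$th factor.} Perform first the convolution in $s$, that is, add $(s-s')^2/2t_j$ to the value at $(s',y)$ and minimize over $s'$. Take $s'=s+t_jM$ if $s\ge0$ and $s'=s-t_jM$ otherwise. This point lies outside the strip. Since $G(s',y)\le2C-M|s'|$, it gives a value at most $2C-t_jM^2/2<-3C$. Hence the strip does not affect the infimum, and $F_j=S^-_{H_j}G$. Infimal convolution commutes with minima, so with $c:=t_jM^2/2$ we get
$$F_j(s,y)+c=\min\{Ms+2v_j(y),\,-Ms\}=v_j(y)-M\big|s+v_j(y)/M\big|.$$

\emph{The remaining factors.} For $r\ge0$ let $\eta_r(s):=\max_{|\alpha|\le M}\{\alpha s-r\alpha^2/2\}$. Then $\eta_r(0)=0$ and $-\eta_r=S^+_{rQ}(-M|\cdot|)$. Consequently,
\begin{equation}\label{huber}
S^\sigma_{aQ}(-\eta_r)=-\eta_{r+\sigma a}\quad\mbox{whenever }a\geq0\mbox{ and }r+\sigma a\ge0.
\end{equation}
For $\sigma=+$ this is the semigroup law. For $\sigma=-$ it holds because $-\eta_r$ is a minimum of affine functions, and $S^-_{aQ}$ lowers an affine function of slope $\pm\alpha$ by $a\alpha^2/2$.

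By \eqref{decr}, the alternating sums $r_i:=\sum_{l=j+1}^i\sigma_lt_l$ for $j<i\le m$ are positive, and so is $r_m+\sigma_m\tau t_m$. Fix $\ve>0$ smaller than all these numbers, and put $\gamma:=C^2/(2\ve M^2)$ and $t:=t_{j+1}$. The convolution in $s$ belonging to the factor $j+1$ turns $F_j+c$ into
$$\Phi(s,y):=v_j(y)-\eta_t\big(s+v_j(y)/M\big).$$
Since $|\alpha v_j(y)/M|\le\ve\alpha^2/2+\gamma$, we have
$$v_j(y)-\eta_{t-\ve}(s)-\gamma\le\Phi(s,y)\le v_j(y)-\eta_{t+\ve}(s)+\gamma.$$
The variables are separated in both bounds. All remaining convolutions in $V$ and $V'$ act on the two summands separately, and \eqref{huber} applies at each stage by the choice of $\ve$. Using monotonicity and then setting $s=0$, we obtain
$$|VF(0,y)+c-\widetilde Vv(y)|\le\gamma,\qquad|V'F(0,y)+c-\widetilde V'v(y)|\le\gamma.$$
As $V'F=VF$, it follows that $|\widetilde V'v-\widetilde Vv|\le2\gamma$. Finally, $\gamma\to0$ as $M\to\infty$. $\h$

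\begin{Theorem}\label{model}
Let $1<p<\infty$, $p\ne2$, $t_1,\dots,t_{m-1}\ge0$ and $t_m>0$. Whatever the signs, the scheme $t_1|\cdot|_p^p,\dots,t_m|\cdot|_p^p$ on $\R^m$ is not $\tau$-reversible for any $\tau>0$.
\end{Theorem}
{\bf Proof.} Suppose that it is. By Lemma \ref{reduce}, followed by restriction to a coordinate subspace, we may assume \eqref{decr}.

We use the following blow-up. Suppose that a scheme $g_i(\beta)+c_i|\zeta|_p^p$ on $\R\times\R^k$ is $\tau$-reversible and that each $g_i$ is twice differentiable at $1$. Then the scheme
\begin{equation}\label{blow}
\frac{g_i''(1)}{p(p-1)}\,Q(\alpha)+c_i|\zeta|_p^p
\end{equation}
is $\tau$-reversible as well. Indeed, substitute $\beta=1+\alpha\sqrt{\delta/(p(p-1))}$, replace $\zeta$ by $\delta^{1/p}\zeta$, divide by $\delta$, remove the affine terms, and let $\delta\downarrow0$. Proposition \ref{inv} covers each of these operations.

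We claim that, for each $j=1,\dots,m$, there is a $\tau$-reversible scheme on $\R\times\R^{m-j}$ of the form
\begin{equation}\label{stage}
H_i(\alpha,\zeta)=\begin{cases}c_i|\zeta|_p^p,&i<j,\\ t_iQ(\alpha)+t_i|\zeta|_p^p,&i\ge j,\end{cases}
\end{equation}
with some constants $c_i>0$. For $j=1$ apply \eqref{blow} to the given scheme, with $g_i(\beta)=t_i|\beta|^p$.

Suppose that the claim holds for some $j<m$, and put $c_j:=t_j$. Write $\zeta=(\beta,\zeta')\in\R\times\R^{m-j-1}$ and apply Lemma \ref{ridge} with $b=(\lambda,0)$, where $\lambda\ne2$. We obtain the $\tau$-reversible scheme
$$\tfrac12c_i|2\beta-\lambda|^p+2^{p-1}c_i|\zeta'|_p^p\quad(i\le j),\qquad t_i|\beta|^p+t_i|\zeta'|_p^p\quad(i>j).$$
The blow-up \eqref{blow} turns it into
$$2c_i|2-\lambda|^{p-2}Q(\alpha)+2^{p-1}c_i|\zeta'|_p^p\quad(i\le j),\qquad t_iQ(\alpha)+t_i|\zeta'|_p^p\quad(i>j).$$
Let $\lambda\to2$ if $p>2$, and $\lambda\to\infty$ if $p<2$. In both cases $|2-\lambda|^{p-2}\to0$, and Proposition \ref{inv}{\bf(iv)} gives the claim for $j+1$.

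For $j=m$, the scheme \eqref{stage} is $0,\dots,0,t_mQ$ on $\R$, and we may assume that $\sigma_m=+$. But for $F(s)=|s|$ we have $VF(0)=t_m/2$ and $V'F(0)=(1+\tau)t_m/2$, a contradiction. $\h$

\begin{Corollary}
Let $1<q<\infty$ and $q\ne2$. If $W$ is an iterated convolution on $\R^m$ with $m$ kernels of the form $c_i|\cdot|_q^q$, $c_i>0$, then $Wf$ is not everywhere differentiable for some Lipschitz function $f$.
\end{Corollary}
{\bf Proof.} The conjugates of the kernels are positive multiples of $|\cdot|_p^p$ with $p=q/(q-1)$. Apply Theorem \ref{diffrev} to constant sequences of kernels, and then Theorem \ref{model}. $\h$

\section{Nondifferentiability of Finitely Iterated Convolutions}

We now return to general kernels on a Banach space.

\begin{Definition}{\rm Let $\ell>0$. The iterated convolution \eqref{word} is \emph{$\ell$-admissible} if the following conditions hold.\\[1ex]
{\bf(A1)} There is $\mu>\ell$ such that $\ph_i-\mu\|\cdot\|$ is bounded below for every $i$.\\
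{\bf(A2)} The last kernel $\ph_m$ is convex.\\
{\bf(A3)} There are $z_0\in X$ and $\rho_0>0$ such that $\sup_{\B(z_0;\rho_0)}\ph_m-\inf_X\ph_m<\ell\rho_0$.}
\end{Definition}

Superlinear kernels satisfy {\bf(A1)} for every $\ell$. Given {\bf(A1)}, condition {\bf(A3)} holds for all large $\ell$ if $\ph_m$ is finite and continuous at some point. It holds for every $\ell$ if $\ph_m$ is Fr\'echet differentiable at a minimum point. This is the case for $c\|\cdot\|^q$ with $c>0$, $q>1$ and any equivalent norm.

The following lemma finds the schemes of Section 5 inside every admissible iterated convolution.

\begin{Lemma}\label{ramsey}
Let $W$ be $\ell$-admissible and $1<p<\infty$. Let $E$ be a closed subspace of $X^*$ in which $\ell_p$ is finitely representable, and let $D$ be a dense subset of $E$. Then there are numbers $t_1,\dots,t_{m-1}\ge0$ and $t_m>0$, rational numbers $\delta_n>0$, functionals $x_n^*\in D$, and injective linear maps $A_n:\R^m\to E$ with $A_ne_l\in D$ for all $l$, such that $\limsup\|x_n^*\|<\ell$, $\|A_n\|\to0$, and
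\begin{equation}\label{limit}
\frac{\ph_i^*(x_n^*+A_n\zeta)-\ph_i^*(x_n^*)}{\delta_n}\to t_i|\zeta|_p^p\quad\mbox{for all }\zeta\in\R^m\mbox{ and }i=1,\dots,m.
\end{equation}
\end{Lemma}
{\bf Proof.} By {\bf(A1)} the convex functions $\ph_i^*$ are bounded on the dual ball of radius $\mu$, so they are Lipschitz on the dual ball of radius $\ell$. By {\bf(A3)} there are $0<\beta<r<\ell$ such that $\ph_m\le\inf\ph_m+\beta\rho_0$ on $\B(z_0;\rho_0)$. Since $\ph_m^*(0)=-\inf\ph_m$, this gives
\begin{equation}\label{nondeg}
\ph_m^*(\xi)+\ph_m^*(-\xi)-2\ph_m^*(0)\ge2\rho_0(\|\xi\|-\beta)\quad\mbox{for all }\xi\in X^*.
\end{equation}

Fix $n>m$. For $N$ large choose $B:\R^N\to E$ with $(1-1/n)|\zeta|_p\le\|B\zeta\|\le|\zeta|_p$. Apply Theorem \ref{ORS}, with $\ve=1/n$, simultaneously to the functions $\zeta\mapsto\ph_i^*((lr/n)B\zeta)$, where $1\le i\le m$ and $1\le l\le n$. Their Lipschitz constants are bounded independently of $N$. Let $U$ be the resulting embedding, and put $B_n:=BU$ and $h_{i,n}(s):=\ph_i^*(sB_ne_1)$. Then
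$$\ph_i^*(B_n\zeta)-h_{i,n}(|\zeta|_p)=O(1/n)\quad\mbox{uniformly for }\zeta\in\R^n\mbox{ with }|\zeta|_p\le r.$$
By the Arzel\`a--Ascoli theorem, along a subsequence $h_{i,n}\to h_i$ uniformly on $[0,r]$ for every $i$. Along this subsequence,
$$\ve_n:=\max_i\sup_{|\zeta|_p\le r}\big|\ph_i^*(B_n\zeta)-h_i(|\zeta|_p)\big|\to0.$$
The function $s\mapsto h_i(|s|)$ is a limit of convex functions on $[-r,r]$, so $h_i$ is convex and nondecreasing. Taking $\xi=rB_ne_1$ in \eqref{nondeg} gives $h_m(r)>h_m(0)$. Hence there is $\rho\in(0,r)$ at which all the $h_i$ are differentiable and $h_m'(\rho)>0$.

Choose positive rationals $\delta_n\to0$ with $\ve_n/\delta_n\to0$. Put $x_n^*:=\rho B_ne_{m+1}$ and $A_n\zeta:=\delta_n^{1/p}B_n(\zeta,0)$. The quotient in \eqref{limit} equals
$$\frac{h_i\big((\rho^p+\delta_n|\zeta|_p^p)^{1/p}\big)-h_i(\rho)}{\delta_n}+o(1),$$
so \eqref{limit} holds with $t_i:=h_i'(\rho)\rho^{1-p}/p$. Finally, move $x_n^*$ and the vectors $A_ne_l$ into $D$ by amounts that are $o(\delta_n)$ and small enough to keep $A_n$ injective. This does not affect \eqref{limit}, by the Lipschitz continuity of the $\ph_i^*$. $\h$

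\begin{Theorem}\label{main}
Let $X$ be a Banach space that is not near-Hilbert, and let $\ell>0$.\\[1ex]
{\rm\bf(i)} For every $\ell$-admissible iterated convolution $W$, there is a bounded $\ell$-Lipschitz function $f$ of class $C^\infty$ such that $Wf$ fails to be G\^ateaux differentiable at some point.\\
{\rm\bf(ii)} There is an $\ell$-Lipschitz function $f$ of class $C^\infty$ such that, for every $\ell$-admissible iterated convolution $W$, the function $Wf$ fails to be G\^ateaux differentiable at some point.
\end{Theorem}
{\bf Proof.} By Proposition \ref{MP}, there are $p\in(1,\infty)\setminus\{2\}$ and a separable closed subspace $E$ of $X^*$ in which $\ell_p$ is finitely representable. Let $D$ be a countable dense subset of $E$. For each $k$, fix a countable set $\mathcal F_k$ of Lipschitz $C^\infty$ functions on $\R^k$ such that every Lipschitz function on $\R^k$ is a locally uniform limit of a sequence in $\mathcal F_k$ with bounded Lipschitz constants.

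Call $\Lambda F$ in \eqref{lift} a \emph{test function} if $F\in\mathcal F_k$ for some $k$, the number $\delta$ is rational, $x^*,Ae_1,\dots,Ae_k\in D$, and $\Lip\Lambda F<\ell$. The test functions form a countable family that does not depend on any kernel.

We first show that every $\ell$-admissible $W$ sends some test function to a function that is not everywhere G\^ateaux differentiable. Suppose that this fails for some $W$. Take $t_i,\delta_n,x_n^*,A_n$ from Lemma \ref{ramsey}. Let $\Lambda_n$ and $\phi_{i,n}$ be the corresponding maps and kernels from Proposition \ref{transfer}. Then $\phi_{m,n}$ is convex and $\phi_{i,n}^*\to t_i|\cdot|_p^p$ pointwise on $\R^m$.

Let $F\in\mathcal F_m$. Since $\Lip\Lambda_nF\le\|x_n^*\|+\|A_n\|\Lip F$, the function $\Lambda_nF$ is a test function for large $n$. Up to an additive constant,
$$W\Lambda_nF=\Lambda_nu_n,\quad\mbox{where }u_n:=T^{\sigma_m}_{\phi_{m,n}}\cdots T^{\sigma_1}_{\phi_{1,n}}F.$$
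The map $\pi$ in \eqref{lift} is surjective, so $u_n$ is G\^ateaux differentiable on $\R^m$. Theorem \ref{diffrev} now gives $V'F=VF$ for $\tau=1$ and the scheme
$$t_1|\cdot|_p^p,\ \dots,\ t_{m-1}|\cdot|_p^p,\ \tfrac12t_m|\cdot|_p^p.$$
By Proposition \ref{local} this identity extends from $\mathcal F_m$ to all Lipschitz functions, which contradicts Theorem \ref{model}.

It remains to cut off the test functions and assemble them. List as $(f_n,R_n)$ all pairs consisting of a test function and a positive integer. Let $\theta_n:\R\to\R$ be a bounded $1$-Lipschitz $C^\infty$ function equal to the identity on $f_n(\B(0;R_n))$. Fix $e\in X$ and $e^*\in X^*$ with $\|e^*\|=\la e^*,e\ra=1$. Choose a compactly supported $C^\infty$ function $\chi_n:\R\to[0,1]$ that equals $1$ on $[-R_n,R_n]$ and satisfies $\sup|\theta_n|\cdot\sup|\chi_n'|\le\ell-\Lip f_n$. Then
$$g_n(x):=\chi_n(\la e^*,x\ra)\,\theta_n(f_n(x))$$
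is bounded, $\ell$-Lipschitz and of class $C^\infty$, and it equals $f_n$ on $\B(0;R_n)$. Choose $s_n\in\R$ so that the sets $s_n+\mbox{\rm supp}\,\chi_n$ are at mutual distance at least $1$, and put
$$f(x):=\sum_ng_n(x-s_ne).$$
Near each point at most one term is nonzero. Hence $f$ is of class $C^\infty$ and $\|\nabla f\|\le\ell$.

Given an $\ell$-admissible $W$, let $f_0$ be a test function such that $Wf_0$ is not G\^ateaux differentiable at some point $\bar x$. Choose $n$ with $f_n=f_0$ and $R_n$ large. By Proposition \ref{local}, both $Wg_n$ and $(Wf)(\cdot+s_ne)$ coincide with $Wf_0$ near $\bar x$. This proves {\bf(i)} and {\bf(ii)}. $\h$

\begin{Corollary}\label{Lp}
Suppose that some iterated convolution on $X$ with superlinear kernels, the last of which is real-valued, convex and continuous, makes every bounded Lipschitz function G\^ateaux differentiable. Then $X$ is near-Hilbert. In particular, $X$ contains no isomorphic copy of $c_0$ or of $\ell_p$ with $p\ne2$, and so it is not an infinite-dimensional $L_p$ space with $1\le p\le\infty$, $p\ne2$.
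\end{Corollary}
{\bf Proof.} Such an iterated convolution is $\ell$-admissible for large $\ell$, so Theorem \ref{main}{\bf(i)} applies. Type and cotype pass to subspaces, and the listed spaces are not near-Hilbert. $\h$

\begin{Example}{\rm Condition {\bf(A3)} cannot be omitted. On $X=\ell_q$, $2<q<\infty$, consider the kernels $|z|_2^2/2t$ and $|z|_2^2/2s$ with $0<s<t$, extended by $\infty$ outside $\ell_2$. They are convex and superlinear. By the Lasry--Lions theorem, the infimal convolution with the first followed by the supremal convolution with the second makes each Lipschitz function differentiable along every coset of $\ell_2$. The resulting function is Lipschitz on $X$ and $\ell_2$ is dense in $X$, so it is G\^ateaux differentiable everywhere.}
\end{Example}

\section{Strict Differentiability of Infinitely Iterated Convolutions}

In this section we show that each further alternation makes the remaining corners flatter, so that none is left in the limit.

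Until Corollary \ref{super} we assume that $X$ is uniformly convex and uniformly smooth. Put $N:=\|\cdot\|^2/2$ and $T^\pm_t:=T^\pm_{N/t}$. If $f$ is $1$-Lipschitz, then $|T^\pm_tf-f|\le t/2$, and only points $z$ with $\|z\|\le2t$ matter in \eqref{conv}. Define
\begin{align*}
\omega(r)&:=\sup\big\{\|\nabla N(y)-\nabla N(y')\|\ \big|\ y,y'\in\B(0;5),\ \|y-y'\|\le r\big\},\\
\kappa(r)&:=\sup\big\{\|y-y'\|\ \big|\ y,y'\in\B(0;3),\ N(y)+N(y')-2N(\tfrac{y+y'}2)\le r\big\}.
\end{align*}
Uniform smoothness and uniform convexity imply that $\omega(r)$ and $\kappa(r)$ tend to $0$ as $r\downarrow0$. If both moduli of the norm are of power type, then $\omega(r)$ and $\kappa(r)$ are $O(r^a)$ for some $a>0$.

\begin{Lemma}\label{flat}
Let $f$ be $1$-Lipschitz, $0<s\le t$ and $0<d\le1$. Let $u$ be either $T^+_sT^-_tf$ or $T^-_sT^+_tf$. For every $\bar x\in X$ there is $x^*\in X^*$ such that $u-x^*$ is Lipschitz on $\B(\bar x;ds)$ with constant
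$$\ve(d,s/t):=\omega\Big(d+\kappa\big(10d+3\omega(6s/t)\big)\Big).$$
\end{Lemma}
{\bf Proof.} Put $\theta:=s/t$. Using $J$ and replacing $f$ by $f(\bar x+s\,\cdot)/s$, we may assume that $\bar x=0$, $s=1$ and $u=T^+_1g$, where $g=T^-_{1/\theta}f$. For $\|z\|\le2/\theta$ and $\|v\|\le3$, the homogeneity of $\nabla N$ gives
$$\theta\big[N(z+v)+N(z-v)-2N(z)\big]=\int_0^1\la\nabla N(\theta z+\lambda\theta v)-\nabla N(\theta z-\lambda\theta v),v\ra\,d\lambda\le3\omega(6\theta).$$
Since $g(y\pm v)\le f(y-z)+\theta N(z\pm v)$, it follows that
\begin{equation}\label{semi}
g(y+v)+g(y-v)-2g(y)\le3\omega(6\theta)\quad\mbox{for all }y\in X\mbox{ and }\|v\|\le3.
\end{equation}

Let $Y:=\{y\in\B(0;3)\mid g(y)-N(y)\ge u(0)-5d\}$. For $\|x\|\le d$, the value $u(x)$ is the supremum of $g(y)-N(y-x)$ over $y\in\B(x;2)$. Every such $y$ that comes within $d$ of the supremum lies in $Y$, because $u(x)\ge u(0)-d$ and $N(y)-N(y-x)\le3d$. Hence
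\begin{equation}\label{supY}
u(x)=\sup_{y\in Y}\{g(y)-N(y-x)\}\quad\mbox{for }\|x\|\le d.
\end{equation}
If $y,y'\in Y$ have midpoint $\bar y$, then $g(\bar y)-N(\bar y)\le u(0)$. Together with \eqref{semi} this gives
$$N(y)+N(y')-2N(\bar y)\le10d+3\omega(6\theta).$$
So the diameter of $Y$ is at most $\kappa(10d+3\omega(6\theta))$. Fix $y_0\in Y$ and put $x^*:=\nabla N(y_0)$. On $\B(0;d)$, each function under the supremum in \eqref{supY} has derivative $\nabla N(y-x)$, which is within $\ve(d,\theta)$ of $x^*$. The conclusion follows. $\h$

\begin{Theorem}\label{infinite}
Let $X$ be uniformly convex and uniformly smooth. Let $\{t_n\}$ be a decreasing sequence of positive numbers with $t_{n+1}/t_n\to0$, and put
$$W_n:=T^{(-1)^n}_{t_n}\cdots T^-_{t_3}T^+_{t_2}T^-_{t_1}.$$
For every Lipschitz function $f$, the sequence $\{W_nf\}$ converges uniformly to a function $W_\infty f$ with the following properties.\\[1ex]
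{\rm\bf(i)} $\Lip W_\infty f\le\Lip f$ and $f-t_1(\Lip f)^2/2\le W_\infty f\le f$.\\
{\rm\bf(ii)} $W_\infty f$ is Fr\'echet strictly differentiable everywhere, and its derivative is uniformly continuous on $X$.\\
{\rm\bf(iii)} If both moduli of the norm are of power type and $t_n=t\,2^{-2^n}$ with $t>0$, then this derivative is H\"older continuous with an exponent that depends only on the norm.
\end{Theorem}
{\bf Proof.} The operators $T^\pm_t$ commute with the scaling $f\mapsto L^{-2}f(L\,\cdot)$, and constants are fixed, so we may assume that $\Lip f=1$. Uniform convergence follows from $|W_nf-W_{n-1}f|\le t_n/2$. For $s\le t$, relation \eqref{galois} gives $T^+_sT^-_tg\le g\le T^-_sT^+_tg$. Hence $W_{2n}f\le f$ and $W_{2n+1}f\ge T^-_{t_1}f$, which yields {\bf(i)}.

Put
$$r_n:=2\sum_{i\ge n+2}t_i,\qquad d_n:=2r_n/t_{n+1},\qquad\ve_n:=\ve(d_n,t_{n+1}/t_n).$$
Then $d_n\to0$ and $\ve_n\to0$. Consider only $n$ with $d_n\le1$, and fix $\bar x\in X$. Apply Lemma \ref{flat} to $W_{n-1}f$ and write $u:=W_{n+1}f$. We obtain $x_n^*$ such that $u-x_n^*$ is $\ve_n$-Lipschitz on $\B(\bar x;2r_n)$. Thus, for $x,x'\in\B(\bar x;r_n)$,
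$$u(x'+\cdot)\le u(x+\cdot)+\la x_n^*,x'-x\ra+\ve_n\|x'-x\|\quad\mbox{on }\B(0;r_n).$$
Apply the remaining convolutions to both sides. The one with parameter $t_i$ preserves the inequality on a ball whose radius is smaller by $2t_i$, so the inequality persists at the origin. In the limit we find that
\begin{equation}\label{osc}
W_\infty f-x_n^*\ \mbox{ is $\ve_n$-Lipschitz on }\B(\bar x;r_n).
\end{equation}
It follows that $\|x_n^*-x_k^*\|\le\ve_n+\ve_k$. So $\{x_n^*\}$ converges, and its limit is the strict derivative of $W_\infty f$ at $\bar x$. Since $\bar x$ was arbitrary, \eqref{osc} also gives
\begin{equation}\label{modulus}
\|\nabla W_\infty f(x)-\nabla W_\infty f(x')\|\le2\ve_n\quad\mbox{whenever }\|x-x'\|<r_n,
\end{equation}
which proves {\bf(ii)}.

In the setting of {\bf(iii)}, put $\theta_n:=t_{n+1}/t_n=2^{-2^n}$. Then $d_n=O(\theta_n^2)$, so $\ve_n=O(\theta_n^c)$ for some $c\in(0,1]$ that depends only on the norm. Moreover, $r_{n+1}\ge2t\theta_n^8$. Applying \eqref{modulus} when $r_{n+1}\le\|x-x'\|<r_n$ gives a H\"older estimate with exponent $c/8$ for small distances. For large distances it holds because the derivative is bounded. $\h$

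\begin{Corollary}\label{super}
For a Banach space $X$ the following are equivalent.\\[1ex]
{\rm\bf(i)} $X$ is superreflexive.\\
{\rm\bf(ii)} There are superlinear kernels $\ph_n$ and signs $\sigma_n$ such that, for every Lipschitz function $f$, the functions $T^{\sigma_n}_{\ph_n}\cdots T^{\sigma_1}_{\ph_1}f$ converge uniformly to a function with uniformly continuous derivative.
\end{Corollary}
{\bf Proof.} If {\bf(i)} holds, renorm $X$ as in Section 2 and apply Theorem \ref{infinite}. If {\bf(ii)} holds, let $u$ be the limit for $f=\|\cdot\|$. By Proposition \ref{local}, $u$ is Lipschitz and $u-\|\cdot\|$ is bounded. Compose $u$ with a compactly supported $C^\infty$ function that is nonzero at $u(0)$. The result is a nonzero function with bounded support and uniformly continuous derivative, so $X$ is superreflexive. $\h$

\begin{Example}{\rm Let $X$ be an infinite-dimensional $L_p$ space with $1<p<\infty$, and allow all real-valued continuous convex superlinear kernels. For $p=2$, the two convolutions in \eqref{LL} make every Lipschitz function differentiable. For $p\ne2$, Corollary \ref{Lp} shows that no finite number of convolutions does so, while Theorem \ref{infinite} shows that infinitely many produce a H\"older continuous derivative.}
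\end{Example}

\begin{thebibliography}{99}
\small

\bibitem{AA} H. Attouch and D. Az\'e, Approximation and regularization of arbitrary functions in Hilbert spaces by the Lasry--Lions method, {\em Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} {\bf 10} (1993), 289--312.

\bibitem{BCJS} E. N. Barron, P. Cannarsa, R. Jensen and C. Sinestrari, Regularity of Hamilton--Jacobi equations when forward is backward, {\em Indiana Univ. Math. J.} {\bf 48} (1999), 385--409.

\bibitem{Be} P. Bernard, Lasry--Lions regularization and a lemma of Ilmanen, {\em Rend. Semin. Mat. Univ. Padova} {\bf 124} (2010), 221--229.

\bibitem{Ce} M. Cepedello Boiso, On regularization in superreflexive Banach spaces by infimal convolution formulas, {\em Studia Math.} {\bf 129} (1998), 265--284.

\bibitem{DGZ} R. Deville, G. Godefroy and V. Zizler, {\em Smoothness and Renormings in Banach Spaces}, Longman, Harlow, 1993.

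\bibitem{GGLS} P. Gassiat, B. Gess, P.-L. Lions and P. E. Souganidis, Speed of propagation for Hamilton--Jacobi equations with multiplicative rough time dependence and convex Hamiltonians, {\em Probab. Theory Related Fields} {\bf 176} (2020), 421--448.

\bibitem{Jo} M. Johanis, A note on $C^{1,\alpha}$-smooth approximation of Lipschitz functions, \url{https://www.karlin.mff.cuni.cz/~johanis/papers/23d-approxC1Lip.pdf}.

\bibitem{LL} J.-M. Lasry and P.-L. Lions, A remark on regularization in Hilbert spaces, {\em Israel J. Math.} {\bf 55} (1986), 257--266.

\bibitem{LS} P.-L. Lions and P. E. Souganidis, New regularity results and long time behavior of pathwise (stochastic) Hamilton--Jacobi equations, arXiv:1909.05672.

\bibitem{MR} J. Matou\v sek and V. R\"odl, On Ramsey sets in spheres, {\em J. Combin. Theory Ser. A} {\bf 70} (1995), 30--44.

\bibitem{MP} B. Maurey and G. Pisier, S\'eries de variables al\'eatoires vectorielles ind\'ependantes et propri\'et\'es g\'eom\'etriques des espaces de Banach, {\em Studia Math.} {\bf 58} (1976), 45--90.

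\bibitem{NC} N. M. Nam and D. V. Cuong, Generalized differentiation and characterizations for differentiability of infimal convolutions, arXiv:1404.0787.

\bibitem{ORS} E. Odell, H. P. Rosenthal and Th. Schlumprecht, On weakly null FDD's in Banach spaces, {\em Israel J. Math.} {\bf 84} (1993), 333--351.

\bibitem{P1} G. Pisier, Martingales with values in uniformly convex spaces, {\em Israel J. Math.} {\bf 20} (1975), 326--350.

\bibitem{P2} G. Pisier, Holomorphic semi-groups and the geometry of Banach spaces, {\em Ann. of Math.} {\bf 115} (1982), 375--392.

\bibitem{St} T. Str\"omberg, On regularization in Banach spaces, {\em Ark. Mat.} {\bf 34} (1996), 383--406.

\end{thebibliography}

\end{document}
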